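\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Un}{\operatorname{Un}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\title{$\varepsilon$-Strong simulation of the Brownian path\\ by splitting a uniform variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beskos, Peluchetti and Roberts showed that one can simulate exactly a nested sequence of upper and lower step functions which enclose a Brownian path, converge to it uniformly, and are at expected $L_1$-distance $\mathcal{O}(\mathcal{K}^{-1/2})$ after work $\mathcal{K}$. We give a short proof. Each interval in L\'evy's midpoint construction carries one uniform variable. An explicit formula splits this variable into three independent uniforms, one for the midpoint and one for each half of the interval, and a single inequality shows that the resulting bounds are nested. No boundary-crossing probability, infinite series or rejection step is needed, and each bisection uses exactly four uniform draws. The same operation locates the maximum and minimum of the path on every interval of the grid, to the original accuracy and at the same order of cost.
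\end{abstract}

\section{Introduction}

The values of a Brownian path on a finite grid are easy to simulate, but they place no sure bound on the path between grid points. Such bounds are needed to decide without error whether a barrier was crossed, or whether a path integral exceeds a given level. Methods that supply them, and can tighten them for the same path, are called $\varepsilon$-strong.

Let $X$ be a Brownian bridge on $[0,1]$ from $x$ to $y$. The main result of Beskos, Peluchetti and Roberts \cite{BPR} is that one can simulate exactly, for $n=0,1,2,\ldots$ in turn, the values of $X$ on the grid of mesh $2^{-n}$ together with step functions $X\dn(n)$, $X\up(n)$ on that grid, with the following properties. Almost surely,
\begin{equation}\label{nest}
X\dn_u(n)\le X\dn_u(n+1)\le X_u\le X\up_u(n+1)\le X\up_u(n),\qquad u\in[0,1],\ n\ge0,
\end{equation}
and
\begin{equation}\label{sup}
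\lim_{n\to\infty}\,\sup_{u\in[0,1]}\bigl(X\up_u(n)-X\dn_u(n)\bigr)=0 .
\end{equation}
Moreover, stage $n$ is reached at cost $\mathcal{K}=\mathcal{O}(2^n)$, and
\begin{equation}\label{rate}
\E\int_0^1\bigl(X\up_u(n)-X\dn_u(n)\bigr)\,\mathrm{d}u=\mathcal{O}(2^{-n/2}).
\end{equation}
Their algorithm also returns \emph{intersection layers}: for each interval of the grid, two ranges of width at most $2^{-n/2}$ which contain the minimum and the maximum of $X$ there. Brownian motion is covered by first drawing $y\sim N(x,1)$.

This paper proves all of these statements by means of a different algorithm. As in \cite{BPR}, rounding errors are ignored. A uniform draw, a comparison, an arithmetic operation and an evaluation of an elementary function each have unit cost.

The difficulty in the result is to continue sampling a path once a bound on it has been announced. In \cite{BPR} the convergence estimates (Propositions 3.1 and 3.2 there) are short, and the work lies in sampling a bridge conditioned on its extrema (Sections 4 and 5 there). This takes the alternating series for two-sided crossing probabilities, a rejection sampler whose 64-term proposal is inverted numerically, and a choice among nine configurations of new layers. Pollock, Johansen and Roberts \cite{PJR} develop this approach further. The exit-time methods of Chen and Huang \cite{CH} and of Deaconu and Herrmann \cite{DH} are more direct, but they treat a tolerance fixed in advance and do not give the nested sequence \eqref{nest}.

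Closest to our approach is the record-breaker method of Blanchet and Chen \cite{BC}; see also \cite{BCD}. The idea of bounding the Gaussian coefficients in L\'evy's construction, rather than the extrema, is taken from there. That method first finds the finitely many coefficients which exceed a threshold, by sandwiching an infinite product, and then samples all coefficients from conditioned normal laws. A recent version by Blanchet, Dupuis and Liu \cite[Appendix A.2]{BDL} finds the exceptional coefficients through a Poisson sample. In these constructions the threshold at level $n$ has order $\sqrt n$. The bounds it yields therefore have width of order $\sqrt n\,2^{-n/2}$, which falls short of \eqref{rate}.

We dispense with thresholds and with the search for exceptions. Each interval has its own random bound, and after scaling this bound has the \emph{same law at every level}, which is why no factor $\sqrt n$ appears. The bounds are generated by drawing a maximum before the variables of which it is the maximum. This device underlies the top-down sampler of Maddison, Tarlow and Minka \cite{MTM}, and Kool, van Hoof and Welling \cite{KHW} implement it, as we do, by transforming independent draws so that they have a prescribed maximum. The recursion involved is of the max type surveyed in \cite{AB}. Our contribution is to combine the device with L\'evy's construction so that \eqref{nest} reduces to one deterministic inequality.

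Section~\ref{secop} defines the bisection and proves its two properties. Section~\ref{secstrong} deduces \eqref{nest}--\eqref{rate}. Section~\ref{seclayer} obtains the intersection layers, and Section~\ref{secconc} concludes.

\section{Labelled intervals and their bisection}\label{secop}

A dyadic interval of level $n$ is one of the form $[s,t]=[(i-1)2^{-n},i2^{-n}]$ with $1\le i\le2^n$. The information we keep about it is
\[
\mathcal{I}_{s,t}=(X_s,X_t,V_{s,t}),
\]
where $V_{s,t}\in(0,1)$ is called the \emph{label}. Put
\[
R(v)=\sqrt{-2\log(1-v)},\qquad 0<v<1 .
\]
If $V$ and $\eta$ are independent $\Un(0,1)$ variables, then $R(V)^2$ is exponential with mean $2$, and $R(V)\cos(2\pi\eta)$ is standard normal. The latter is the Box--Muller formula \cite{BM}. We define the \emph{margin} and the \emph{box} of the interval by
\begin{equation}\label{box}
h_{s,t}=2\sqrt{(t-s)\bigl(9+R(V_{s,t})^2\bigr)},\qquad
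B_{s,t}=\bigl[(X_s\wedge X_t)-h_{s,t},\ (X_s\vee X_t)+h_{s,t}\bigr].
\end{equation}
The only operation we shall use is given in Table~\ref{tabbisect}.

\begin{table}[ht]
\caption{Bisection of a labelled interval}\label{tabbisect}
\medskip\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l}
\hline
\textit{Bisect}$(\mathcal{I}_{s,t})$:\\
\quad 1. Draw $\xi_0,\xi_1,\xi_2,\eta$ independently from $\Un(0,1)$.\\
\quad 2. Set $V_j=V_{s,t}^{1/3}\,\xi_j/\max(\xi_0,\xi_1,\xi_2)$ for $j=0,1,2$, and $Z_{s,t}=R(V_0)\cos(2\pi\eta)$.\\
\quad 3. With $t^*=(s+t)/2$, set $X_{t^*}=\frac12(X_s+X_t)+\frac12\sqrt{t-s}\,Z_{s,t}$.\\
\quad 4. Return $\mathcal{I}_{s,t^*}=(X_s,X_{t^*},V_1)$ and $\mathcal{I}_{t^*,t}=(X_{t^*},X_t,V_2)$.\\
\hline
\end{tabular}
\end{table}

\subsection{Distribution of the output}

\begin{prop}\label{prlaw}
If $V_{s,t}\sim\Un(0,1)$ is independent of the draws in Step 1, then $Z_{s,t}$, $V_1$, $V_2$ are independent, with $Z_{s,t}\sim N(0,1)$ and $V_1,V_2\sim\Un(0,1)$.
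\end{prop}

\begin{proof}
Let $\xi=(\xi_0,\xi_1,\xi_2)$ and $\mu=\max_j\xi_j$, and let $0<c\le1$. Conditionally on $\mu\le c$, the vector $\xi$ has the unconditional law of $c\xi$. Scaling does not change $\xi/\mu$, so $\xi/\mu$ is independent of $\mu$. Also $\P[\mu\le c]=c^3$, so $\mu$ has the law of $V_{s,t}^{1/3}$. Hence $(V_0,V_1,V_2)=V_{s,t}^{1/3}\cdot\xi/\mu$ has the law of $\mu\cdot\xi/\mu=\xi$. This vector is independent of $\eta$, and the Box--Muller formula finishes the proof.
\end{proof}

\subsection{Nesting of the boxes}

The second property involves no probability.

\begin{prop}\label{prnest}
For every input and every outcome of Step 1, both $B_{s,t^*}$ and $B_{t^*,t}$ are contained in $B_{s,t}$.
\end{prop}

\begin{proof}
Step 2 gives $V_j^3\le V_{s,t}$, so $1-V_{s,t}\le1-V_j^3\le3(1-V_j)$. Since $2\log3<9/4$,
\begin{equation}\label{growth}
R(V_j)^2\le a:=R(V_{s,t})^2+\tfrac94,\qquad j=0,1,2 .
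\end{equation}
Write $l=t-s$. By \eqref{growth}, $X_{t^*}$ is within $\frac12\sqrt{la}$ of $\frac12(X_s+X_t)$, and each new margin is at most $\sqrt{2l(a+9)}\le\frac32\sqrt{l(a+9)}$. So neither new box extends beyond $[X_s\wedge X_t,X_s\vee X_t]$ by more than
\[
2\sqrt l\,\Bigl(\tfrac14\sqrt a+\tfrac34\sqrt{a+9}\Bigr)\le2\sqrt{l\bigl(a+\tfrac{27}4\bigr)}=h_{s,t},
\]
where the inequality is the concavity of the square root.
\end{proof}

\section{$\varepsilon$-Strong simulation of the bridge}\label{secstrong}

\subsection{The algorithm}

The algorithm is shown in Table~\ref{tabstrong}. Its first $n$ rounds make $2^n-1$ bisections, each with a fixed number of operations, so its cost is $\mathcal{O}(2^n)$ on every run.

\begin{table}[ht]
\caption{Simulation of the bounding processes}\label{tabstrong}
\medskip\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l}
\hline
\textit{Enclose}$(x,y,n)$:\\
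\quad 1. Draw $V_{0,1}\sim\Un(0,1)$ and set $\mathcal{I}_{0,1}=(x,y,V_{0,1})$.\\
\quad 2. For $k=0,\ldots,n-1$, apply \textit{Bisect} to every interval of level $k$.\\
\quad 3. Return the $2^n$ triples $\mathcal{I}_{s,t}$ of level $n$.\\
\hline
\end{tabular}
\end{table}

For each interval $[s,t]$ of level $n$, define
\begin{equation}\label{uplo}
\bigl[X\dn_u(n),X\up_u(n)\bigr]=B_{s,t},\qquad u\in(s,t],
\end{equation}
with $u=0$ assigned to the first interval. One further round of Step 2 takes us from $n$ to $n+1$.

\subsection{Exactness and convergence}

We use L\'evy's construction in its textbook form (see \cite[Section 2.3]{KS}): \emph{if $X_0=x$, $X_1=y$ and the $Z_{s,t}$ are independent standard normals, then the values defined on the dyadic rationals by Step 3 of Table~\ref{tabbisect} extend almost surely to a continuous path, which is a Brownian bridge from $x$ to $y$.} Indeed, given a bridge on the grid of level $n$, its midpoint values are independent normals with means $(X_s+X_t)/2$ and variances $(t-s)/4$. The recursion thus reproduces the law of the bridge on the dyadic rationals.

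We can now prove the main result.

\begin{prop}\label{prmain}
The values generated in Table~\ref{tabstrong} extend to a Brownian bridge $X$ from $x$ to $y$. The processes \eqref{uplo} satisfy \eqref{nest} and \eqref{sup} almost surely, and for every $n\ge0$,
\[
\E\int_0^1\bigl(X\up_u(n)-X\dn_u(n)\bigr)\,\mathrm{d}u\le15\cdot2^{-n/2}+|y-x|\,2^{-n}.
\]
\end{prop}

\begin{proof}
\emph{Law.} We claim that the labels of level $n$ and the variables $Z_{s,t}$ of levels $0,\ldots,n-1$ are mutually independent, the former uniform and the latter standard normal. This is true for $n=0$. The next round treats each label of level $n$ separately, using fresh draws, so Proposition~\ref{prlaw} gives the claim for $n+1$. Thus all the $Z_{s,t}$ are independent standard normals, and L\'evy's construction provides the bridge $X$.

\emph{Enclosure.} A dyadic rational $u$ in a dyadic interval $[s,t]$ is an endpoint of some dyadic subinterval of $[s,t]$. The box of that subinterval contains $X_u$, and it lies in $B_{s,t}$ by Proposition~\ref{prnest}. By continuity, $X_u\in B_{s,t}$ for all $u\in[s,t]$. Together with Proposition~\ref{prnest}, this gives \eqref{nest}.

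\emph{Convergence.} On an interval $(s,t]$ of level $n$,
\begin{equation}\label{gap}
X\up_u(n)-X\dn_u(n)=|X_t-X_s|+2h_{s,t}.
\end{equation}
The first term tends to zero uniformly, because $X$ is uniformly continuous. So does the second, because $n$ applications of \eqref{growth} give
\begin{equation}\label{margin}
h_{s,t}^2\le2^{-n}\bigl(h_{0,1}^2+9n\bigr).
\end{equation}
This proves \eqref{sup}.

\emph{Rate.} Each label is uniform, so $\E[h_{s,t}^2]=44\cdot2^{-n}$ and hence $\E[h_{s,t}]\le7\cdot2^{-n/2}$. The increment $X_t-X_s$ has mean $(y-x)2^{-n}$ and variance at most $2^{-n}$, so $\E|X_t-X_s|\le|y-x|2^{-n}+2^{-n/2}$. Now take expectations in \eqref{gap} and integrate over $u$.
\end{proof}

\section{Refinement and intersection layers}\label{seclayer}

Properties \eqref{nest}--\eqref{rate} are now established. To obtain the intersection layers as well, we only change the rule for stopping. Regard the four draws of Table~\ref{tabbisect} as attached to each dyadic interval in advance, and as revealed when that interval is bisected. The path, the labels and the boxes then do not depend on the order of the bisections.

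Given $\varepsilon>0$, start from $[0,1]$ and keep bisecting any interval whose margin exceeds $\varepsilon$. By \eqref{margin} this ends with a finite partition, which we call $\mathcal{P}_\varepsilon$. For $\varepsilon'<\varepsilon$, the partition $\mathcal{P}_{\varepsilon'}$ is reached by continuing from $\mathcal{P}_\varepsilon$.

\begin{prop}\label{prcost}
The expected number of bisections made in forming $\mathcal{P}_\varepsilon$ is at most $88\,\varepsilon^{-2}$.
\end{prop}

\begin{proof}
Let $H=h_{0,1}^2$, so that $\E[H]=44$. A squared margin of level $k$ has the law of $2^{-k}H$. The expected number of dyadic intervals with margin above $\varepsilon$ is therefore
\[
\sum_{k\ge0}2^k\,\P\bigl[2^k<H\varepsilon^{-2}\bigr]
=\E\Biggl[\,\sum_{k\ge0:\ 2^k<H\varepsilon^{-2}}2^k\Biggr]\le2\,\E[H]\,\varepsilon^{-2}.\qedhere
\]
\end{proof}

Take $\varepsilon=2^{-n/2}$. An interval of length $l$ has margin at least $6\sqrt l$, so $\mathcal{P}_\varepsilon$ refines the grid of level $n$. For $[s,t]$ of level $n$, consider the members of $\mathcal{P}_\varepsilon$ inside $[s,t]$. Let $L\up_{s,t}$ and $U\dn_{s,t}$ be the least and the greatest value of $X$ at their endpoints. Let $[L\dn_{s,t},U\up_{s,t}]$ be the smallest interval containing their boxes.

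\begin{prop}\label{prlayer}
These quantities are computed, for all intervals of level $n$, at expected total cost $\mathcal{O}(2^n)$. Almost surely,
\[
\min_{u\in[s,t]}X_u\in[L\dn_{s,t},L\up_{s,t}],\qquad
\max_{u\in[s,t]}X_u\in[U\dn_{s,t},U\up_{s,t}],
\]
and both ranges have width at most $2^{-n/2}$. The step functions equal to $L\dn_{s,t}$ and $U\up_{s,t}$ on $(s,t]$ also satisfy \eqref{nest}--\eqref{rate}.
\end{prop}

\begin{proof}
The cost is linear in the size of $\mathcal{P}_\varepsilon$, so Proposition~\ref{prcost} bounds it. Each box of $\mathcal{P}_\varepsilon$ contains the path on its interval, and extends at most $\varepsilon$ beyond its two endpoint values. This gives the two inclusions and the widths. The partitions become finer as $n$ grows, so Proposition~\ref{prnest} shows that the new step functions are nested. It also shows that $[L\dn_{s,t},U\up_{s,t}]\subseteq B_{s,t}$, so \eqref{sup} and \eqref{rate} follow from Proposition~\ref{prmain}.
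\end{proof}

\section{Conclusions}\label{secconc}

The $\varepsilon$-strong simulation theorem of \cite{BPR} follows from L\'evy's construction and two elementary facts. A uniform variable can be split into three independent ones, none larger than its cube root, and under this splitting the boxes \eqref{box} are nested. The law of the Brownian extrema is never used. The cost of the bounding processes in Proposition~\ref{prmain} is deterministic, and the intersection layers have expected cost of the same order.

Our aim has been a simple proof, and the constants were chosen to make Proposition~\ref{prnest} easy to check. A margin of level $n$ is at least $6\cdot2^{-n/2}$, so the cheap bisections come with fairly wide boxes, and we have made no numerical comparison with earlier algorithms. The samplers in \cite[Section 5]{BPR} for a bridge with prescribed layers have uses of their own; our argument avoids them and does not rederive them.

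\end{document}
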